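# A Short Proof and a Correction of the Error Bound for Factor-Augmented Sparse Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the error bound of Wang (2025, Theorem 1) for $\ell_1$-penalized quantile regression on estimated factors and idiosyncratic components. It allows weak factors, strong mixing and growing sparsity, and imports only two inequalities for scalar mixing sequences. The theorem as printed is false for some of the growth rates it admits, so we prove it with one additional term. For every choice of growth exponents, either this term is absorbed and the printed bound follows, or no estimator satisfies the printed bound over the assumed class of models. The printed bound also follows, for all exponents, when the idiosyncratic vector is orthogonal to the loadings.

**Keywords:** Quantile regression, weak factors, generated regressors, strong mixing

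**JEL Classification:** C21, C22, C38, C55

## 1 Introduction

Forecasts of tail outcomes in macroeconomics and finance are commonly built from large panels. A few latent factors drive all the series, and a handful of series carry information of their own. Wang (2025) models this with a quantile regression that is dense in the factors and sparse in the idiosyncratic components, both estimated by principal component analysis (PCA). Theorem 1 of that paper bounds the coefficient error by a multiple of $\sqrt k\,(a_{p,T}+b_T)$. Here $k$ counts the active coefficients, $a_{p,T}$ is a PCA rate, and $b_T=\sqrt{\log T/T}$.

Such a bound is laborious because the loss has a kink, the data are dependent, and the regressors are functions of the whole sample. The existing argument uses seven lemmas, including two uniform two-sided comparisons of loss functions. It also imports its PCA bounds from Brownlees, Guðmundsson, and Wang (2024).

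This paper shortens the argument by using the fact that the check loss, once its linear part is removed, is *convex* and *nonnegative*. Convexity separates the first-stage error from the parameter, so the cost of estimating the regressors is bounded by a scalar average. Nonnegativity lets us discard observations when bounding the remaining term from below. Neither uniform comparison is needed. The proof consists of one PCA expansion, two lemmas on the loss, and two concentration bounds.

One qualification is unavoidable: **the theorem as printed is false in part of its stated range.** We prove it with $a_{p,T}+b_T$ replaced by $a_{p,T}+b_T+\zeta_p$, where $\zeta_p$ measures the idiosyncratic noise in the direction of the loadings (Theorem 1). This yields the printed statement for every set of growth exponents at which it is true (Corollary 1). A counterexample covers all the other exponents (Theorem 2).

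### 1.1 Related Literature

Four lines of work bear on the argument.

First, the model, estimator and target bound are those of Wang (2025). The use of a cone and of convex localization follows Belloni and Chernozhukov (2011). The closest other result is Wei, Tang, Guo, Hao, and Shi (2025), who study a smoothed estimator with independent data and pervasive factors.

Second, our PCA expansion starts from the eigenvector equation, as in Bai and Ng (2002, 2023). In Brownlees et al. (2024, Lemma 1) the factors are population principal components, so the idiosyncratic vector is orthogonal to the loadings and $\zeta_p=0$. Wang (2025) takes the PCA rate from that setting without assuming this orthogonality, which accounts for the missing term.

Third, our curvature bound combines the small-ball method of Mendelson (2015) with Maurey's sampling argument (Pisier, 1981). See Rudelson and Zhou (2013) and Lecué and Mendelson (2017) for related uses in sparse recovery. To handle dependence we use a one-sided form of the Cantor blocking in Merlevède, Peligrad, and Rio (2011).

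Finally, the counterexample builds on the classical indeterminacy of factor scores (Guttman, 1955). Chesher (2017) approximates the effect of measurement error on regression quantiles in terms of its variance. In our example the scale of the disturbance depends on the measurement error, and the effect has the order of its standard deviation.

### 1.2 Notation

We write $\mathbb E_T Z_t=T^{-1}\sum_{t=1}^T Z_t$. For matrices, $\|\cdot\|_2$ is the spectral norm. An arbitrary $\eta>0$ is fixed throughout, $T$ is large, and "w.h.p." means with probability $1-O(T^{-\eta})$.

Positive constants $c,C$ may change from line to line. They depend only on $\eta$, the number of factors, and the constants in A.1–A.9, including $q$. They do not depend on $T$, $p$, the sparsity $s$, or the restricted eigenvalue $\kappa$.

### 1.3 Outline

Section 2 describes the setting. Section 3 proves the upper bound, Section 4 gives the counterexample, and Section 5 concludes. The supporting results are proved in the Appendix.

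## 2 Methodology

### 2.1 The Model

Fix $\tau\in(0,1)$. The observations $(Y_t,X_t)\in\mathbb R\times\mathbb R^p$, $t\le T$, satisfy

$$X_t=Bf_t+u_t,\qquad Y_t=\nu_t'\phi_0+\varepsilon_t,\qquad \mathbb P(\varepsilon_t\le0\mid f_t,u_t)=\tau, \tag{1}$$

where $\nu_t=(1,u_t',f_t')'$ and $\phi_0=(\mu_0,\theta_0',\gamma_0')'$. The number $r$ of factors is fixed and known, and $\theta_0$ has $s$ nonzero entries. Let $S$ index the intercept, the support of $\theta_0$ and the factor block. Put $k=|S|=1+s+r$.

### 2.2 The Estimator

Let $X$ and $F$ have rows $X_t'$ and $f_t'$. Let $V$ be the diagonal matrix of the $r$ largest eigenvalues of $XX'/T$, and let $\widehat F/\sqrt T$ hold corresponding orthonormal eigenvectors. Set $\widehat B=X'\widehat F/T$, $\widehat u_t=X_t-\widehat B\widehat f_t$ and $\widehat\nu_t=(1,\widehat u_t',\widehat f_t')'$. With $\rho_\tau(x)=x(\tau-\mathbb 1\{x\le0\})$ and a nonrandom $\lambda>0$, the estimator is any

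$$\widehat\phi\in\arg\min_{\phi=(\mu,\theta',\gamma')'}\ \mathbb E_T\,\rho_\tau(Y_t-\widehat\nu_t'\phi)+\lambda\|\theta\|_1 . \tag{2}$$

## 3 Theory

### 3.1 Estimating the Factor Model

The assumptions and their numbering are those of Wang (2025).

**A.1 (Orthogonality).** *The process $(f_t,u_t)$ is stationary and centered, and $\mathbb E f_tu_t'=0$.*

**A.2 (Tail).** *Every linear form in $f_t$ or in $u_t$ with unit coefficient vector exceeds $x>0$ in absolute value with probability at most $\exp(-C_mx^2)$.*

**A.3 (Dependence).** *The strong mixing coefficients of $(Y_t,f_t,u_t)$ obey $\alpha(l)\le\exp(-C_\alpha l^{r_\alpha})$, with $C_\alpha,r_\alpha>0$.*

**A.4 (Factor Loadings).** *The entries of $B$ are bounded by a constant, $\mathbb E f_tf_t'=I_r$, and $\Lambda:=B'B=p^\alpha\operatorname{diag}(c_1,\dots,c_r)$, with $c_1\ge\dots\ge c_r>0$ and $\alpha\in(0,1]$.*

**A.5 (Idiosyncratic Component).** *$\|\mathbb E u_tu_t'\|_2$ is bounded by a constant.*

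**A.6 (Number of Predictors).** *$p=\lfloor C_pT^{r_p}\rfloor$, where $0<r_p<r_\alpha$ and $r_p(1+1/r_\alpha-\alpha)<1$.*

Wang writes the supremum over unit vectors in A.2 inside the probability. That condition is stronger, so our upper bound covers it. The counterexample applies under either reading.

Define

$$a_{p,T}=\frac{(p+\log T)^{1+1/r_\alpha}}{p^\alpha T}+\frac1{p^\alpha},\qquad b_T=\sqrt{\frac{\log T}{T}}. \tag{3}$$

Even if $B$ were known, regressing $X_t$ on it would return $f_t+z_t$, where $z_t=\Lambda^{-1}B'u_t$. We measure this error by

$$\zeta_p=\inf\{x>0:\mathbb E\exp(\|z_t\|_2^2/x^2)\le2\},\qquad\text{and put}\quad d=a_{p,T}+b_T+\zeta_p .$$

By A.2 and A.4, $\zeta_p\le Cp^{-\alpha/2}$, so $d\to0$ by A.6. The envelope $g_t=1+\|f_t\|_2+\|z_t\|_2/d$ is sub-Gaussian with a constant parameter. Finally, let

$$H=T^{-1}V^{-1}\widehat F'F\Lambda,\qquad R=\operatorname{diag}(I_{p+1},H).$$

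**Proposition 1.** *Under A.1–A.6, w.h.p. $\|H'H-I_r\|_2\le Cd$, and there are random $e_t\ge0$ with $\mathbb E_Te_t\le d^2$ such that*

$$\|\widehat\nu_t-R\nu_t\|_\infty\le C(dg_t+e_t)\qquad\text{for all }t\le T.$$

Thus, up to a second-order remainder, the first-stage error at date $t$ is dominated by a fixed function of the date-$t$ variables.

### 3.2 Estimating the Coefficients

The target is $\widetilde\phi=R\phi_0$. We use the nonrandom seminorms $\|\xi\|_{(m)}=(\mathbb E|\nu_t'\xi|^m)^{1/m}$, in which $\xi$ is held fixed. By A.2, $\|\xi\|_{(2)}\le\|\xi\|_{(3)}\le C\|\xi\|_2$. Define

$$\mathcal A=\{\xi:\|\xi_{S^c}\|_1\le3\|\xi_S\|_1\},\qquad \kappa=\sqrt{\underline f}\ \inf_{0\ne\xi\in\mathcal A}\frac{\|\xi\|_{(2)}}{\|\xi\|_2}, \tag{4}$$

with $\underline f$ as in A.7 below. The value 3 is the cone constant produced by Wang's argument. As in that paper, $\kappa>0$ is presupposed. The intercept direction shows that $\kappa\le\sqrt{\underline f}$.

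**A.7 (Sampling and Smoothness).** *Given $(f_t,u_t)$, the error $\varepsilon_t$ has a continuously differentiable density. This density is at most $\overline f$, is at least $\underline f>0$ at zero, and has derivative at most $\overline{f'}$ in absolute value.*

**A.8 (Identification).** *For a constant $q>0$, every $\xi\in\mathcal A$ satisfies $q\,\|\xi\|_{(3)}^3\le\frac38(\underline f^{3/2}/\overline{f'})\,\|\xi\|_{(2)}^3$.*

**A.9 (Bounded parameter norms).** *$\|\theta_0\|_2$ and $\|\gamma_0\|_2$ are bounded by constants.*

A.9 enters Wang's theorem through the lemmas that define its constants.

#### 3.2.1 Main Results

Theorem 1 of Wang (2025) takes $\lambda$ to be a large constant multiple of $a_{p,T}+b_T$. It asserts that, for a suitable constant $C$,

$$q>C\frac{\sqrt k}{\kappa}(a_{p,T}+b_T)\quad\Longrightarrow\quad\|\widehat\phi-\widetilde\phi\|_2\le4C\frac{\sqrt k}{\kappa^2}(a_{p,T}+b_T)\ \text{ w.h.p.} \tag{5}$$

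**Theorem 1.** *Under A.1–A.9 there are constants $C_1,C_2$ such that, whenever*

$$\lambda\ge C_1(a_{p,T}+b_T+\zeta_p)\qquad\text{and}\qquad q>C_2\frac{\sqrt k}{\kappa}\,\lambda, \tag{6}$$

*every solution of (2) satisfies*

$$\|\widehat\phi-\widetilde\phi\|_2\le C_2\frac{\sqrt k}{\kappa^2}\,\lambda$$

*with probability $1-O(T^{-\eta})$.*

**Corollary 1.** *Under A.1–A.9, statement (5) holds whenever $\zeta_p=O(a_{p,T}+b_T)$. In particular, it holds if $B'u_t=0$. It also holds for every model if*

$$\alpha r_p\ge1\qquad\text{or}\qquad r_p(1+1/r_\alpha-\alpha/2)\ge1. \tag{7}$$

Indeed, the first alternative in (7) gives $p^{-\alpha/2}=O(b_T)$, and the second gives $p^{-\alpha/2}=O(a_{p,T})$. Strong factors with $p\ge T$ are included. Section 4 shows that (5) is false whenever (7) fails.

The proof starts from the identity of Knight (1998), with the integral evaluated:

$$\rho_\tau(\varepsilon_t-v)=\rho_\tau(\varepsilon_t)-\psi_tv+D_t(v),\qquad D_t(v)=\big(v\operatorname{sign}(\varepsilon_t)-|\varepsilon_t|\big)_+ . \tag{8}$$

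Here $\psi_t=\tau-\mathbb 1\{\varepsilon_t\le0\}$, and $\varepsilon_t\ne0$ almost surely. The function $D_t$ is convex, nonnegative and 1-Lipschitz. Lemma 1 in the Appendix bounds its average from above at the first-stage errors. Lemma 2 bounds its average from below at linear forms in the *true* regressors. Convexity joins the two.

*Proof of Theorem 1.* **Step 1: Basic inequality.** Work on the event of Proposition 1, where $\|R\|_2,\|R^{-1}\|_2\le2$. Put

$$\Delta_t=R^{-1}\widehat\nu_t-\nu_t,\qquad h_t=(R'\widehat\nu_t-\nu_t)'\phi_0 .$$

The matrix $R$ changes only the $r$ factor coordinates. The vector $R'\widehat\nu_t-\nu_t=R'(\widehat\nu_t-R\nu_t)+(R'R-I)\nu_t$ has first coordinate zero, and $\|\theta_0\|_1+\|\gamma_0\|_1\le C\sqrt k$ by A.9. Hence

$$\|\Delta_t\|_\infty\le C(dg_t+e_t),\qquad |h_t|\le C\sqrt k\,(dg_t+e_t). \tag{9}$$

Since $\mathbb E\psi_t\nu_t=0$, Lemma B.1 gives $\|\mathbb E_T\psi_t\nu_t\|_\infty\le Cb_T$ and $\mathbb E_Tg_t\le C$ w.h.p. Together with (9) and Lemma 1, this shows that for $C_1\ge1$ large enough, w.h.p.

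$$\|\mathbb E_T\psi_t(\nu_t+\Delta_t)\|_\infty\le Cd\le\tfrac12\lambda,\qquad \mathbb E_TD_t(h_t)\le Ckd^2\le\tfrac32k\lambda^2 .$$

Use the coordinates $\xi=R'(\phi-\widetilde\phi)$. The residual in (2) is then $\varepsilon_t-h_t-(\nu_t+\Delta_t)'\xi$, and $\|\theta\|_1-\|\theta_0\|_1\ge\|\xi_{S^c}\|_1-\|\xi_S\|_1$.

Let $\mathcal C$ be the set of $\xi$ at which the objective is no larger than at $0$. It is convex and contains both $0$ and $\widehat\xi=R'(\widehat\phi-\widetilde\phi)$. By (8), every $\xi\in\mathcal C$ satisfies

$$\mathbb E_TD_t\big(h_t+(\nu_t+\Delta_t)'\xi\big)+\tfrac12\lambda\|\xi_{S^c}\|_1\le\tfrac32\lambda\big(\|\xi_S\|_1+k\lambda\big). \tag{10}$$

**Step 2: Comparing norms.** Let $\omega=A\sqrt k\,\lambda/\kappa$, with $A\ge1$ to be chosen. Take $\xi\in\mathcal C$ with $\|\xi\|_{(2)}\le\omega$. Form $\xi^+$ by moving each coordinate of $\xi$ in $S$ a distance $\lambda$ away from zero.

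Since $D_t\ge0$, (10) shows that $\xi^+\in\mathcal A$. Also $\|\xi^+-\xi\|_{(3)}\le C\sqrt k\,\lambda\le C\omega$, so $\|\xi^+\|_{(2)}\le C\omega$. Apply (4), A.8 and the cone bound $\|\xi^+\|_1\le4\sqrt k\|\xi^+\|_2$. Because $|\xi_j|\le|\xi_j^+|$ for every $j$, we get

$$\|\xi\|_2\le K\omega/\kappa,\qquad\|\xi\|_1\le K\sqrt k\,\omega/\kappa,\qquad\|\xi\|_{(3)}\le K\omega, \tag{11}$$

with a constant $K$ that does not depend on $A$.

**Step 3: Localization.** Let $A_0,c_0$ be the constants of Lemma 2 for this $K$. Take $A\ge2A_0$ and $C_2\ge Aq/c_0$, so that (6) gives $\omega\le c_0\le1$.

Suppose $\|\widehat\xi\|_{(2)}>\omega$. Then the segment from $0$ to $\widehat\xi$ contains some $\xi\in\mathcal C$ with $\|\xi\|_{(2)}=\omega$. By (9) and (11),

$$|h_t+\Delta_t'\xi|\le C(\sqrt k/\kappa)(dg_t+e_t).$$

Apply Lemma 2 to $\xi/2$, then convexity of $D_t$, then (10) and Lemma 1. W.h.p.,

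$$\begin{aligned}
\tfrac12c_0\omega^2&\le2\,\mathbb E_TD_t(\nu_t'\xi/2)\\
&\le\mathbb E_TD_t\big(h_t+(\nu_t+\Delta_t)'\xi\big)+\mathbb E_TD_t(-h_t-\Delta_t'\xi)\\
&\le\tfrac32\lambda(\|\xi\|_1+k\lambda)+Ckd^2/\kappa^2\ \le\ C\omega^2/A .
\end{aligned}$$

The last constant does not depend on $A$, so a large enough $A$ gives a contradiction. Hence $\|\widehat\xi\|_{(2)}\le\omega$, and (11) yields $\|\widehat\phi-\widetilde\phi\|_2\le2\|\widehat\xi\|_2\le2K\omega/\kappa$. Taking also $C_2\ge2KA$ finishes the proof. $\square$

## 4 A Lower Bound

The additional term reflects a failure of identification, so no other estimator can avoid it.

**Theorem 2.** *Let $\tau=1/2$, let $(\alpha,r_\alpha,r_p)$ satisfy A.6, and let $0\le s\le p^\alpha$. There are two models that generate the same observations and whose intercepts differ by at least $c\sqrt k\,p^{-\alpha/2}$. Both satisfy A.1–A.9 and $\kappa\ge c$, with common constants independent of $T$ and $s$.*

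*Proof.* The data are i.i.d. over time, so we drop the index $t$. Let $r=1$ and $L=p^\alpha$. Choose $B\in[0,1]^p$ with $\|B\|_2^2=L$ and with its first $s$ entries equal to one. Let $X\sim N(0,BB'+I_p)$ and $w_1,w_2,w_3\sim N(0,1)$ be independent. For $i=1,2$, put

$$f^{(i)}=\frac{B'X}{1+L}+\frac{w_i}{\sqrt{1+L}},\qquad u^{(i)}=X-Bf^{(i)} .$$

Then $\operatorname{Var}f^{(i)}=1$ and $\operatorname{Cov}(X,f^{(i)})=B$, so each $(f^{(i)},u^{(i)})$ is a standard normal vector.

Let $\theta_0$ equal $-s^{-1/2}$ on the first $s$ coordinates and zero elsewhere, so that $B'\theta_0=-\sqrt s$. Let $\sigma(w)=1$ for $w>0$ and $\sigma(w)=2$ otherwise. Set

$$\delta=\frac{1+\sqrt s}{\sqrt{1+L}},\qquad Y=X'\theta_0+\frac{1+\sqrt s}{1+L}B'X+\delta(w_1+w_2)+\sigma(w_1)w_3 .$$

Note that $\frac12\sqrt{k/L}\le\delta\le\sqrt2$. The same $Y$ has two representations:

$$\begin{aligned}
Y&=u^{(1)\prime}\theta_0+f^{(1)}+[\delta w_2+\sigma(w_1)w_3]\\
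&=u^{(2)\prime}\theta_0+f^{(2)}+[\delta w_1+\sigma(w_1)w_3].
\end{aligned}$$

Given $(f^{(1)},u^{(1)})$, the first bracket is centered normal with variance in $[1,6]$. The first model therefore has intercept zero and satisfies A.7.

The second bracket is independent of $(f^{(2)},u^{(2)})$, so the second intercept is its median $\mu$. With $\Phi$ the standard normal distribution function,

$$\mathbb P\big(\delta w_1+\sigma(w_1)w_3\le0\big)=\tfrac12-\tfrac12\mathbb E\big[\Phi(\delta|w_1|)-\Phi(\delta|w_1|/2)\big]\le\tfrac12-c\delta .$$

The bracket has density at most one, so $\mu\ge c\delta$. Chebyshev's inequality gives $\mu\le3$. The density is a mixture of the $N(\delta w_1,\sigma(w_1)^2)$ densities. It therefore has a bounded continuous derivative and is bounded below on $[0,3]$, uniformly in $\delta$. This gives A.7 for the second model.

In both models $\mathbb E\nu\nu'=I$, so $\kappa=\sqrt{\underline f}$. Gaussianity gives A.2 and A.8, and the remaining assumptions hold by construction. $\square$

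The matrix $R$ leaves the intercept unchanged. Hence any estimator of $\widetilde\phi$ errs by at least half this gap, with probability at least $1/2$, in one of the two models. In both models $\zeta_p\asymp p^{-\alpha/2}$, so the contribution $\sqrt k\,\zeta_p$ in Theorem 1 has the correct order.

Now suppose that (7) fails, and keep $s$ fixed. Then $a_{p,T}+b_T=o(p^{-\alpha/2})$. The premise of (5) holds in both models for large $T$, but its conclusion cannot. Two instances are shown below.

| $(\alpha,r_\alpha,r_p)$ | Rate asserted in (5) | Order of the intercept gap |
|---|---|---|
| $(1,\,1,\,1/2)$ | $\sqrt{\log T/T}$ | $T^{-1/4}$ |
| $(1/2,\,8,\,1)$ | $T^{-3/8}$ | $T^{-1/4}$ |

**Remark.** If A.2 is read as a tail bound on $\|u_t\|_2$, take $s=0$ and replace $X$ by its projection on $B$. The factors and $Y$ are unchanged, and $u^{(i)}$ becomes a standard normal multiple of $B/\|B\|_2$. On $\mathcal A$ we have $\|\xi\|_2\le4\sqrt2\|\xi_S\|_2\le4\sqrt2\|\xi\|_{(2)}$. Thus $\kappa\ge c$, and the counterexample stands.

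## 5 Conclusion

Convexity and nonnegativity of the check-loss remainder reduce the analysis to scalar averages and one lower bound involving the true regressors. The resulting proof gives the bound of Wang (2025) for exactly those growth exponents at which it holds over the assumed class. For the others it supplies a correction of optimal order. We have not determined whether the correction can be dropped under further restrictions, such as independence between errors and regressors.

## A Proofs

### A.1 Proof of Proposition 1

Let $w_t=u_t-Bz_t$, the projection of $u_t$ on the orthogonal complement of the loadings. It satisfies A.2 and is uncorrelated with $f_t$. Let $W$ and $Z$ have rows $w_t'$ and $z_t'$, and put $N=WW'/T$.

**Step 1: The noise matrix.** We show that w.h.p.

$$\|N\|_2\le Cp^\alpha a_{p,T},\qquad\text{and every row of $NF$ has norm at most }Cp^\alpha a_{p,T}. \tag{12}$$

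Note that $Tp^\alpha a_{p,T}=T+(p+\log T)^{1+1/r_\alpha}$. Apply (15) to $(w_t'v)^2$ for a unit vector $v$, with $x$ a large multiple of this quantity. It gives $\|Wv\|_2^2\le CTp^\alpha a_{p,T}$ outside an event of probability $5^{-p}T^{-\eta}$. A union bound over a $1/2$-net of the sphere, of size at most $5^p$, proves the first claim.

For the second, fix a factor coordinate $j$ and let $l=\lceil(\log T)^{2/r_\alpha}\rceil$. Split $T(NF)_{tj}=\sum_iw_t'w_if_{ji}$ into the ranges $|i-t|<l$, $i\le t-l$ and $i\ge t+l$. W.h.p. all entries of $W$ and $F$ are at most $C\sqrt{\log T}$ in absolute value. The first range therefore contributes at most $Clp(\log T)^{3/2}$.

Each of the other two ranges contributes $w_t'v$, where $v$ is the sum of $w_if_{ji}$ over that range. By Lemma B.1, $\|v\|_2\le C\sqrt{pT\log T}$ for all $t$, w.h.p. Let $\bar v=v/\|v\|_2$, with $\bar v=0$ if $v=0$. Let $\widetilde w$ be a copy of $w_t$ independent of $v$. Expanding into $p^{2m}$ monomials and applying (14) to each gives, for every fixed integer $m$,

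$$\mathbb E(w_t'\bar v)^{2m}\le\mathbb E(\widetilde w'\bar v)^{2m}+O\big(p^{2m}\alpha(l)^{1/2}\big)=O(1).$$

Fix $0<\epsilon<r_p/(2r_\alpha)$. By Markov's inequality with $m$ large, w.h.p. $|w_t'\bar v|\le T^{\epsilon/2}$ for all $t$. Therefore

$$T|(NF)_{tj}|\le T^\epsilon\big(p+\sqrt{pT}\big)\le C\big(p^{1+1/r_\alpha}+T\big),$$

which proves (12).

**Step 2: The factors.** Put $G=F+Z$. Since $X=GB'+W$ and $WB=0$, there are no cross terms in

$$XX'/T=G\Lambda G'/T+N .$$

By Lemma B.1, w.h.p. $F'F/T=I_r+O(b_T)$ and $\mathbb E_Tg_t^2\le C$. Hence $\|Z\|_2\le Cd\sqrt T$ and $G'G/T\succeq I_r/2$. As $N\succeq0$, it follows that $\|V^{-1}\|_2\le Cp^{-\alpha}$. Thus $\|H\|_2\le C$, and $H_1:=T^{-1}V^{-1}\widehat F'Z\Lambda$ has norm at most $Cd$.

The eigenvector equation $\widehat F=XX'\widehat FV^{-1}/T$ now reads

$$\mathcal E:=\widehat F-FH'=\big[FH_1'+Z(H+H_1)'\big]+N\widehat FV^{-1}. \tag{13}$$

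Row $t$ of the bracket has norm at most $Cdg_t$. With (12), this gives $\|\mathcal E\|_2\le Cd\sqrt T$.

Write the last term of (13) as $NFH'V^{-1}+N\mathcal EV^{-1}$. By (12), the rows of the first matrix have norm at most $Cd$. The second matrix has $r$ columns and norm at most $Cd^2\sqrt T$, so its row norms average at most $Cd^2$. Let $e_t$ be these row norms divided by that constant. Then

$$\|\widehat f_t-Hf_t\|_2\le C(dg_t+e_t).$$

Moreover $I_r=\widehat F'\widehat F/T=HH'+O(d)$, and $H'H$ has the same eigenvalues as $HH'$.

**Step 3: The idiosyncratic components.** Let $B_j'$ and $\widehat B_j'$ be the $j$th rows of $B$ and $\widehat B$. By Lemma B.1, w.h.p. $\mathbb E_Tf_tX_{jt}=B_j+O(b_T)$ and $\mathbb E_TX_{jt}^2\le C$, uniformly in $j$. The bound on $\mathcal E$ and the Cauchy–Schwarz inequality give $\widehat B_j=\mathbb E_T\widehat f_tX_{jt}=HB_j+O(d)$. Consequently

$$\widehat u_{jt}-u_{jt}=(B_j-H'\widehat B_j)'f_t-\widehat B_j'(\widehat f_t-Hf_t)$$

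is at most $C(dg_t+e_t)$ in absolute value. $\square$

### A.2 Auxiliary Lemmas for Proof of Theorem 1

Both lemmas assume A.1–A.7.

**Lemma 1 (First-Stage Error).** *For each nonrandom $\ell\ge1$, w.h.p. every sequence with $|v_t|\le\ell(dg_t+e_t)$ satisfies $\mathbb E_TD_t(v_t)\le C\ell^2d^2$.*

*Proof.* By (8), $D_t(v_t)\le(\ell dg_t-|\varepsilon_t|)_++\ell e_t$. The first term lies in $[0,\ell dg_t]$, and by A.7 its mean is at most $\overline f\ell^2d^2\,\mathbb Eg_t^2$. Apply Lemma B.1 to this term divided by $\ell d$. We obtain

$$\mathbb E_TD_t(v_t)\le C\ell^2d^2+C\ell d\,b_T+\ell d^2\le C\ell^2d^2.\qquad\square$$

**Lemma 2 (Curvature).** *For each $K\ge1$ there are constants $A_0\ge1$ and $c_0\in(0,1]$ with the following property. For each nonrandom $\omega\in[A_0\sqrt k\,b_T/\kappa,\ c_0]$, w.h.p.*

$$\mathbb E_TD_t(\nu_t'\xi)\ge c_0\omega^2$$

*for all $\xi$ with $\|\xi\|_{(2)}=\omega$, $\|\xi\|_{(3)}\le K\omega$ and $\|\xi\|_1\le\ell:=K\sqrt k\,\omega/\kappa$.*

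*Proof.* Constants here may depend on $K$. Let

$$I_t=\mathbb 1\{|\varepsilon_t|\le\omega\},\qquad\chi_t(\xi)=I_t\min\{D_t(\nu_t'\xi)/\omega,\,1\}.$$

It suffices to show that $\mathbb E_T\chi_t(\xi)\ge c\omega$.

**Step 1: The mean.** Put $y=\nu_t'\xi$. Hölder's inequality gives

$$\tfrac34\omega^2\le\mathbb E\,y^2\mathbb 1\{|y|\ge\omega/2\}\le K^2\omega^2\,\mathbb P(|y|\ge\omega/2)^{1/3}.$$

If $|y|\ge\omega/2$ and $0<\varepsilon_t\operatorname{sign}(y)\le\omega/4$, then $\chi_t(\xi)\ge1/4$. For small $c_0$, A.7 shows that the second condition has conditional probability at least $\underline f\omega/8$. Hence $\mathbb E\chi_t(\xi)\ge2\beta$ for all $t$, where $\beta=c\omega$.

**Step 2: A finite set of directions.** Let $n=p+r+1$, and define a random Hilbert seminorm on $\mathbb R^n$ by

$$\|v\|_*^2=\omega^{-1}\mathbb E_TI_t(\nu_t'v)^2+\|v\|_{(2)}^2 .$$

We have $\mathbb E(I_t\mid\nu_t)\le2\overline f\omega$ and $b_T\le C\omega$. By Lemma B.1, w.h.p. every coordinate vector has seminorm at most $C$. For the intercept coordinate this gives $\mathbb E_TI_t\le C\omega$.

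Since $|\chi_t(\xi)-\chi_t(\xi^*)|\le I_t|\nu_t'(\xi-\xi^*)|/\omega$, Cauchy–Schwarz shows that both $\mathbb E_T\chi_t(\cdot)$ and $\mathbb E\chi_t(\cdot)$ are $C$-Lipschitz for $\|\cdot\|_*$.

Let $\mathcal N$ be the nonrandom set of averages of $m$ vertices of the $\ell_1$-ball of radius $\ell$, repetitions allowed. Following Maurey, draw $m$ independent vertices with mean $\xi$. Their average has expected squared distance at most $C\ell^2/m$ from $\xi$. So some $\xi^*\in\mathcal N$ has $\|\xi-\xi^*\|_*\le C\ell/\sqrt m$. Taking $m=\lceil C'k/\kappa^2\rceil$ with $C'$ large, we obtain

$$\mathbb E\chi_t(\xi^*)\ge\beta\ \text{ for all }t,\qquad\mathbb E_T\chi_t(\xi)\ge\mathbb E_T\chi_t(\xi^*)-\beta/200 .$$

**Step 3: Union bound.** The lower bound on $\omega$ gives $m\log T\le CT\omega^2/A_0^2$. Also $|\mathcal N|\le\min\{(2n)^m,(2m+1)^n\}$. Therefore

$$x:=\log|\mathcal N|+\eta\log T\le C\min\{T\omega^2/A_0^2,\ p\log T\}.$$

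By A.6 we can choose $\varrho\in(r_p,r_\alpha]$ with $\varrho\ne1$. For $A_0$ and $T$ large, Lemma B.2 applies with this $x$ and $\varrho$. With probability at least $1-T^{-\eta}$, every $\xi^*\in\mathcal N$ whose means are all at least $\beta$ then has $\mathbb E_T\chi_t(\xi^*)\ge\beta/100$. Step 2 gives $\mathbb E_T\chi_t(\xi)\ge\beta/200$. $\square$

## B Useful Results

We use two published inequalities. The first is due to Davydov (1968). If $Z$ depends on the process up to date $t$, and $\widetilde Z$ on the process from date $t+l$ onward, then for an absolute constant $C$,

$$|\operatorname{Cov}(Z,\widetilde Z)|\le C\alpha(l)^{1/2}(\mathbb EZ^4)^{1/4}(\mathbb E\widetilde Z^4)^{1/4}. \tag{14}$$

Call a sequence $Z_t$ *regular* if each $Z_t$ is a nonrandom function of $(Y_t,f_t,u_t)$ and $\mathbb P(|Z_t|>x)\le e^{1-x/C}$ for all $x>0$. The function may depend on $t$ and $T$. Products of two sub-Gaussian date-$t$ variables are regular. Partial sums are covered by setting terms to zero.

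The second inequality says that, under A.3, a regular sequence satisfies

$$\mathbb P\Big(\Big|\sum_{t\le T}(Z_t-\mathbb EZ_t)\Big|\ge x\Big)\le T\exp\big(-cx^{r_\alpha/(r_\alpha+1)}\big)+2\exp(-cx^2/T),\qquad x\ge\sqrt T. \tag{15}$$

This is Theorem 1 and Remark 1 of Merlevède et al. (2011), with mixing exponent $r_\alpha$ and tail exponent 1. Their variance parameter is bounded by (14), and stationarity is not required.

**Lemma B.1 (Averages).** *For polynomially many regular sequences with a common tail constant, w.h.p. all of them satisfy $|\mathbb E_T(Z_t-\mathbb EZ_t)|\le Cb_T$.*

*Proof.* Take $x=C\sqrt{T\log T}$ in (15) and apply a union bound. $\square$

**Lemma B.2 (Lower Tail).** *Assume A.3 and fix $\varrho\in(0,r_\alpha]$ with $\varrho\ne1$. There is $c>0$ such that every regular sequence $\chi_t\in[0,1]$ with $\mathbb E\chi_t\ge\beta>0$ for all $t$ satisfies*

$$\mathbb P(\mathbb E_T\chi_t\le\beta/100)\le e^{-x}\qquad\text{for }1\le x\le c\min\{T\beta^2,T^\varrho\}.$$

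*Proof.* Choose the integer $J$ with $2x\le2^J<4x$. Put $n_0=\lfloor T/2^{J+1}\rfloor\ge T/(16x)$ and $\vartheta=6/(n_0\beta)$. Define $n_{j+1}=2n_j+l_j$, where $l_j=\lceil C'2^{j/\varrho}\rceil$ and $C'$ is a large constant. Summing a geometric series shows that, for small $c$,

$$n_J\le T/2+C(x+x^{1/\varrho})\le T .$$

Let $M_j$ be the largest value of $\mathbb E\exp(-\vartheta\sum_{t\in I}\chi_t)$ over intervals $I\subseteq\{1,\dots,T\}$ of length $n_j$.

By (14), a sum of $n_0$ consecutive terms has variance at most $Cn_0$. Since $n_0\beta^2\ge1/(16c)$, Chebyshev's inequality shows that for small $c$ this sum exceeds $n_0\beta/2$ with probability at least $0.9$. Hence $M_0\le0.1+e^{-3}\le\frac12e^{-1}$.

In an interval of length $n_{j+1}$, discard the middle $l_j$ terms, which are nonnegative. Applying (14) to the two remaining blocks gives

$$M_{j+1}\le M_j^2+C\alpha(l_j)^{1/2}\le M_j^2+\tfrac14\exp(-2^{j+1}).$$

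By induction, $M_j\le\frac12\exp(-2^j)$, so $M_J\le e^{-2x}$. Finally, $\vartheta T\beta/100\le x$, and Markov's inequality bounds the required probability by $e^xM_J\le e^{-x}$. $\square$
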